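# Short proofs of the rounding error bounds for the Euler-Maruyama scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Giles and Sheridan-Methven gave three estimates for the Euler-Maruyama scheme with low precision approximate random variables. We give short, self-contained proofs of all three. The first says that adding a rounded increment to the state incurs an error of mean $O(\varrho^2)$, where $\varrho$ is the unit roundoff. We prove this under round to nearest even, for an increment which has a density of bounded variation and is at most half the size of the state. Larger increments add an explicit term. The proof rests on the fact that an odd periodic function integrates to zero over a period.

The other two estimates bound the two and four way differences of nested multilevel Monte Carlo over $N$ time steps. Under the same authors' error model, with $N\varrho^2$ bounded, both follow from one elementary inequality for a single step. The two way bound includes a term for the error in the random variables. The four way bound scales with that error when the coefficients have Lipschitz spatial derivatives which are $\tfrac12$-Hölder in time. Examples show that the original statements need corrections when read literally.

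**Keywords:** rounding error, round to nearest even, approximate random variables, the Euler-Maruyama scheme, and multilevel Monte Carlo.

**MSC subject classification:** 65G50, 65C05, 65C30, and 60H35.

## 1 Introduction

A long summation commits a rounding error at every step. Worst case analysis lets $N$ such errors accumulate in proportion to $N$, whereas errors of mean zero accumulate only like $\sqrt N$ [1]. In half precision this difference can decide whether a calculation is of any use.

For the Euler-Maruyama scheme, Omland [2] gave a worst case bound, and Arciniega and Allen [3] gave an average case bound by postulating centred Gaussian errors. Giles and Sheridan-Methven [4] proposed a model with a martingale error and a smaller systematic error, which also accommodates cheap approximations to Gaussian random variables. Haas and Giles [5] have since studied a related framework in fixed point arithmetic.

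The analysis in [4] has three parts.

- **The mean error** [4, lemma 2.4]. The leading order error has mean $O(\varrho^2)$. The argument splits the error into three terms, Taylor expands a density, sums over powers of two, and treats ties separately. As its authors note, it involves uncontrolled approximations.
- **The two way difference** [4, lemma 2.6]. The mean square error is $O(N\varrho^2)$. This uses a quoted lemma resting on the Burkholder-Davis-Gundy inequality.
- **The four way difference** [4, lemma 3.1]. This bound also quotes the four way estimate for exact arithmetic, which is the end of a chain of seven results in [6, 4.3–4.9].

Second order bias is well understood for a *single* rounding, and goes back to Sheppard [7]. Chen [8] treats non-uniform grids, and Plaue and Gutzeit [9] give the sharp constant on a uniform grid in terms of the variation of the density. The difficulty here is that there are two successive roundings on different grids. The second acts on a discrete variable, for which ties have positive probability.

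Our contribution is a shorter route to all three estimates. For the first, we keep the two roundings together and observe that their combined error integrates to exactly zero on all but six cells of a suitable partition. No expansion of the density and no case analysis of ties is needed. For the other two, one inequality for a single time step replaces the martingale inequalities. The proofs use nothing beyond Taylor's theorem, Hölder's inequality, and conditional expectation.

The statements in [4] are informal, and are false if read literally. We prove them with the following points made explicit, and give an example for each.

1. The $O(\varrho^2)$ mean needs the increment to be small relative to the state, and needs control of the oscillation of its density. The argument in [4] uses both.
2. The two way bound needs a term $\mathbb E|Z-\widetilde Z|^2$, which the argument in [4] treats as negligible. It also needs either $N\varrho^2$ or the moments of the computed path to be bounded.
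3. A four way bound which is uniform in the approximation must use $\|Z-\widetilde Z\|_{2+\epsilon}^2$, as in [6], in place of $\mathbb E|Z-\widetilde Z|^{2+\epsilon}$.

Section 2 states the model and bounds the mean error and the two way difference. Section 3 bounds the four way difference, and section 4 concludes.

## 2 Numerical solution of stochastic differential equations

Consider the scalar equation $\mathrm dX_t=a(t,X_t)\,\mathrm dt+b(t,X_t)\,\mathrm dW_t$ on $[0,T]$, with time step $\delta=T/N$ and times $t_n=n\delta$. As in [4], we make the standard assumptions that each $g\in\{a,b\}$ satisfies

$$
|g(t,x)-g(t,y)|\le K|x-y|,\qquad |g(t,x)|\le K(1+|x|),\qquad |g(t,x)-g(s,x)|\le K(1+|x|)|t-s|^{1/2}. \tag{1}
$$

All paths start from the same $\mathcal F_0$-measurable value $X_0$, where $(\mathcal F_n)$ is a filtration. We write $\|\cdot\|_p$ for the $L^p$ norm.

### 2.1 Approximate random variables

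The exact random variables $Z_n$ and their approximations $\widetilde Z_n$ drive the schemes

$$
\widehat X_{n+1}=\widehat X_n+a(t_n,\widehat X_n)\delta+b(t_n,\widehat X_n)\sqrt\delta Z_n
\quad\text{and}\quad
\widetilde X_{n+1}=\widetilde X_n+a(t_n,\widetilde X_n)\delta+b(t_n,\widetilde X_n)\sqrt\delta\widetilde Z_n .
$$

Throughout we make the following assumption.

**Assumption 2.1.** *The pair $(Z_n,\widetilde Z_n)$ is $\mathcal F_{n+1}$-measurable, is independent of $\mathcal F_n$, and has the law of a fixed pair $(Z,\widetilde Z)$. Both components have mean zero and finite moments of all orders.*

In practice $Z$ is Gaussian, but we never use this. Constants $C$ may depend on $K$, $T$, the exponents in use, and upper bounds for the moments of $X_0$, $Z$, and $\widetilde Z$. They do not depend on $N$, on $\varrho$, or on how small $Z-\widetilde Z$ is.

### 2.2 The leading order error model

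We use binary floating point numbers with $d\ge2$ significant bits and no overflow or underflow, and put $\varrho=2^{-d}$. Let $R$ denote rounding to nearest even, so that $|R(x)-x|\le\varrho|x|$.

Let $R_h$ round to the nearest multiple of $h$, with ties going to even multiples. On the *binade* $2^j\le|x|\le2^{j+1}$ we have $R=R_h$ with $h=2^{j+1}\varrho$. The tie breaking rule enters only through the identities

$$
R_h(-x)=-R_h(x)\qquad\text{and}\qquad R_h(x+2h)=R_h(x)+2h. \tag{2}
$$

The model of [4] is as follows. We state its size conditions as moment bounds, which are implied by almost sure bounds.

**Model 2.1.** *The computed path satisfies*

$$
\overline X_{n+1}=\overline X_n+a(t_n,\overline X_n)\delta+b(t_n,\overline X_n)\sqrt\delta\widetilde Z_n+\eta_n+\eta_n',
$$

*where $\eta_n$ and $\eta'_n$ are $\mathcal F_{n+1}$-measurable and, for a given $p\ge2$,*

$$
\mathbb E(\eta_n\mid\mathcal F_n)=0,\qquad \|\eta_n\|_p\le K\varrho(1+\|\overline X_n\|_p),\qquad \|\eta_n'\|_p\le K\varrho\sqrt\delta(1+\|\overline X_n\|_p).
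$$

The term $\eta_n$ represents the error in adding the rounded increment $R(\beta)$ to the state $\alpha$. The first lemma justifies treating it as centred. As in [4], the increment $\beta$ is taken to have a density before it is rounded.

**Lemma 2.1.** *Let $\alpha$ be a floating point number, and put*

$$
\eta(x)=R(\alpha+R(x))-(\alpha+R(x))\qquad\text{and}\qquad J=[-|\alpha|/2,\,|\alpha|/2].
$$

*Let $\beta$ be integrable with density $f$, and let $V$ be the supremum of $f$ on $J$ plus its total variation on $J$. Then*

$$
|\mathbb E\,\eta(\beta)|\le 96V\alpha^2\varrho^2+4\varrho\,\mathbb E\big(|\beta|\mathbf 1_{\{\beta\notin J\}}\big).
$$

*In particular, $|\mathbb E\,\eta(\beta)|\le96V\alpha^2\varrho^2$ if $|\beta|\le|\alpha|/2$.*

*Proof.* Outside $J$ we have $|\eta(x)|\le\varrho|\alpha+R(x)|\le4\varrho|x|$, which gives the second term. It remains to bound $\int_J\eta f$. The case $\alpha=0$ is trivial, and otherwise scaling by $\pm2^j$ lets us assume $1\le\alpha<2$. Then $\alpha$ is a multiple of $2\varrho$. On $J$ we have $\alpha+R(x)\in[\tfrac12,3]$, and so $|\eta|\le2\varrho$.

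Cut $J$ into cells at the multiples of $H=8\varrho$. Set aside the two end cells, the two cells touching $0$, and any cell with $1-\alpha$ or $2-\alpha$ in its interior. This removes at most six cells.

Let $I$ be any other cell. Every power of two which is at least $H$ is a multiple of $H$, so $I$ lies in one binade. As $I\subset(-1,1)$, we have $R=R_{h'}$ on $I$ for a power of two $h'\le\varrho$, and $R$ maps $I$ into itself. The interval $\alpha+I$ also lies in one binade, where $R=R_h$ for a power of two $h\le4\varrho$.

Since $2h'$ divides $\alpha$, (2) gives $\alpha+R_{h'}(x)=R_{h'}(\alpha+x)$. Hence on $I$

$$
\eta(x)=\psi(\alpha+x),\qquad\text{where}\qquad \psi=R_h\circ R_{h'}-R_{h'}.
$$

Both $2h$ and $2h'$ divide $H$, so by (2) the function $\psi$ is odd and has period $H$. Therefore $\int_I\eta=0$.

We may thus subtract from $f$ its value at any point of $I$, which bounds $|\int_I\eta f|$ by $2\varrho H$ times the variation of $f$ on $I$. Each cell set aside contributes at most $2\varrho H\sup_Jf$. Summing gives $|\int_J\eta f|\le12\varrho HV=96V\varrho^2$. ∎

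In the scheme we condition on $\mathcal F_n$, and take $\alpha=\overline X_n$ and $\beta=\beta_n:=a\delta+b\sqrt\delta\widetilde Z_n$, with $a$ and $b$ evaluated at $(t_n,\overline X_n)$. If $\widetilde Z$ has a density of bounded variation, then $V=O(1/(|b|\sqrt\delta))$. The Gaussian density has bounded variation. So does any bounded density produced by a polynomial approximation to the inverse distribution function on finitely many pieces, being a finite sum of bounded piecewise monotone functions.

The proof of [4, lemma 2.4] takes $\alpha\in(1,2)$, takes $\beta$ much smaller than $\alpha$, and lets its constant depend on the density of $\beta$. In that setting lemma 2.1 gives the claimed $O(\varrho^2)$. For Gaussian increments with $\alpha$, $a$, and $b$ of order one, the second term is $O(\varrho e^{-c/\delta})$ for some $c>0$.

Neither the second term nor the control on $f$ can be dropped.

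- *Large increments.* Take $\varrho\le\tfrac1{16}$, $\alpha=1+2\varrho$, and $5.5\le|\beta|\le6.5$. Then $1+R(\beta)$ is representable and its neighbours are $8\varrho$ away. So $\eta(\beta)=-2\varrho$, whatever the density.
- *Oscillating densities.* Assumption 2.1 of [4] allows any bounded, compactly supported density which is smooth except at one point. Take $\alpha=\tfrac32$ and $J_k=[100^{-k}/2,\,100^{-k}]$ for $k\ge1$. For small $\varrho$, we have $\eta\ge\varrho/2$ on intervals filling more than a fifth of $J_k$. Choose precisions $\varrho_k$ in turn, with smooth functions $0\le\phi_k\le1$ supported on those intervals and $\int\phi_k\ge|J_k|/5$. At precision $\varrho_k$ we have $\int\eta\phi_k\ge\varrho_k|J_k|/10$. The later functions contribute at most $\varrho_k|J_k|/99$ in modulus, and the earlier ones $O(\varrho_k^2)$ by the lemma. If $\varrho_k$ decreases fast enough, the density proportional to $\sum_k\phi_k$ gives $\mathbb E\,\eta(\beta)\ge\varrho_k^{3/2}$ for every $k$.

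Lemma 2.1 also derives the model in one case. Consider $\overline X_{n+1}=R(\overline X_n+R(\beta_n))$ with $X_0\in L^p$ representable. Suppose that $\widetilde Z$ has a density of bounded variation, that $\varrho\le K\delta$, and that $|x|\le K|b(t,x)|$, as for geometric Brownian motion. Both terms in the lemma are then $O(\varrho\sqrt\delta(1+|\overline X_n|))$. Moving the conditional mean of the addition error into $\eta_n'$, together with $R(\beta_n)-\beta_n$, gives model 2.1 exactly, with a larger constant.

To accumulate errors over many steps we use the following lemma. Its proof is a form of the one step argument behind Milstein's convergence theorem [10, section 1.1], used for higher moments in [11].

**Lemma 2.2.** *Let $p\ge2$ and $\kappa\ge0$. Let $D$ be an adapted process with $D_0\in L^p$ and*

$$
D_{n+1}=D_n+\delta A_n+\sqrt\delta M_n,\qquad \mathbb E(M_n\mid\mathcal F_n)=0 .
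$$

*Put $s_n=\max\{\kappa,\|D_0\|_p,\dots,\|D_n\|_p\}$. If $\|A_n\|_p\le Ls_n$ and $\|M_n\|_p\le Ls_n$ for all $n<N$, then $s_N\le Cs_0$, where $C$ depends only on $L$, $p$, and $T$.*

*Proof.* Taylor's theorem gives

$$
|x+y|^p\le|x|^p+p|x|^{p-2}xy+p^2(|x|+|y|)^{p-2}y^2 .
$$

Put $x=D_n$ and $y=\sqrt\delta M_n$. The middle term has mean zero, and by Hölder's inequality the last has mean at most $p^2(1+L\sqrt T)^{p-2}L^2\delta s_n^p$. Thus $\|D_n+\sqrt\delta M_n\|_p\le(1+C\delta)s_n$. Adding $\delta A_n$ and enlarging $C$ gives $s_{n+1}\le(1+C\delta)s_n$, and so $s_N\le e^{CT}s_0$. ∎

**Lemma 2.3.** *Assume (1) and model 2.1, with $X_0\in L^p$. Suppose that either $N\varrho^2\le K$ or $\max_n\|\overline X_n\|_p\le K$. Then*

$$
\max_{n\le N}\|\widehat X_n-\overline X_n\|_p\le C\big(\sqrt N\varrho+\|Z-\widetilde Z\|_p\big).
$$

*Proof.* By linear growth, lemma 2.2 with $\kappa=1$ gives $\|\widehat X_n\|_p\le C$. If $N\varrho^2\le K$ it also gives $\|\overline X_n\|_p\le C$, because $\eta_n'/\delta$ and $\eta_n/\sqrt\delta$ have norms at most $C\sqrt N\varrho(1+\|\overline X_n\|_p)$. So in either case these two norms are at most $C\sqrt N\varrho$.

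The difference $D=\widehat X-\overline X$ has $D_0=0$ and

$$
\begin{aligned}
A_n&=a(t_n,\widehat X_n)-a(t_n,\overline X_n)-\eta_n'/\delta,\\
M_n&=\big(b(t_n,\widehat X_n)-b(t_n,\overline X_n)\big)\widetilde Z_n+b(t_n,\widehat X_n)(Z_n-\widetilde Z_n)-\eta_n/\sqrt\delta .
\end{aligned} \tag{3}
$$

By (1) and independence, both have norm at most $C(\|D_n\|_p+\kappa)$, where $\kappa=\sqrt N\varrho+\|Z-\widetilde Z\|_p$. Lemma 2.2 completes the proof. ∎

With $p=2$ this gives the bound $\mathbb E|\widehat X_N-\overline X_N|^2\le CN\varrho^2$ of [4, lemma 2.6] whenever $\delta\,\mathbb E|Z-\widetilde Z|^2=O(\varrho^2)$. That is the regime which the proof in [4] assumes.

The extra term is needed: with $a=0$, $b=1$, and no rounding, the mean square error is $T\,\mathbb E|Z-\widetilde Z|^2$. A restriction on $N\varrho^2$ or on the moments is also needed. With $a=b=0$, $X_0=1$, and $\eta_n=\pm\varrho\overline X_n$ for independent fair signs, the mean square error is $(1+\varrho^2)^N-1$.

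## 3 Multilevel Monte Carlo

Multilevel Monte Carlo [12] couples a fine path, with an even number $N$ of steps of size $\delta$, to a coarse path with steps of size $2\delta$. The coarse path is driven by $(Z_{2k}+Z_{2k+1})/\sqrt2$, or by the same combination of the approximate random variables. We mark the two paths by superscripts $\mathrm f$ and $\mathrm c$, and index both by the fine times. The nested estimator of [4, 6] corrects the cheap paths using the four way difference

$$
Q=\widehat X^{\mathrm f}_N-\widehat X^{\mathrm c}_N-\overline X^{\mathrm f}_N+\overline X^{\mathrm c}_N .
$$

To make $Q$ small in proportion to $Z-\widetilde Z$, we ask that each $g\in\{a,b\}$ has a spatial derivative with

$$
|g_x(t,x)-g_x(s,y)|\le K\big(|x-y|+|t-s|^{1/2}\big). \tag{4}
$$

For autonomous equations this is the hypothesis [6, assumption 4.1] of the result quoted in [4].

**Lemma 3.1.** *Let $X_0$ have finite moments of all orders. Let $\overline X^{\mathrm f}$ and $\overline X^{\mathrm c}$ satisfy the hypotheses of lemma 2.3 with $p=2$, each on its own grid. Then $\mathbb E|Q|^2\le C(\delta+\delta^{-1}\varrho^2)$. If (4) also holds, then for every $\epsilon>0$*

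$$
\mathbb E|Q|^2\le C\big(\delta\,\|Z-\widetilde Z\|_{2+\epsilon}^2+\delta^{-1}\varrho^2\big).
$$

*Proof.* Apply lemma 2.3 on each grid with $\widetilde Z$ in place of $Z$. It shows that replacing $\overline X$ by $\widetilde X$ changes $Q$ by at most $C\delta^{-1/2}\varrho$ in $L^2$. So it suffices to bound $D_N$, where

$$
D=\widehat Y-\widetilde Y,\qquad \widehat Y=\widehat X^{\mathrm f}-\widehat X^{\mathrm c},\qquad \widetilde Y=\widetilde X^{\mathrm f}-\widetilde X^{\mathrm c}.
$$

Put $q=2+\epsilon$ and $\lambda=\|Z-\widetilde Z\|_q$, and define $r$ by $1/q+1/r=1/2$.

Write $m=2\lfloor n/2\rfloor$, and split each coarse step into two fine steps with the coefficients frozen at time $t_m$. Then

$$
\widehat Y_{n+1}=\widehat Y_n+\widehat a_n\delta+\widehat b_n\sqrt\delta Z_n,\qquad\text{where}\qquad \widehat g_n=g(t_n,\widehat X^{\mathrm f}_n)-g(t_m,\widehat X^{\mathrm c}_m)\ \text{ for } g\in\{a,b\}.
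$$

The fine path is bounded in $L^r$, so one step moves it by at most $C\sqrt\delta$ in $L^r$. With (1) this gives

$$
\|\widehat X^{\mathrm f}_n-\widehat X^{\mathrm c}_m\|_r+\|\widehat g_n\|_r\le C\big(\sqrt\delta+\|\widehat Y_m\|_r\big).
$$

Lemma 2.2 with $\kappa=\sqrt\delta$ now gives $\|\widehat Y_n\|_r\le C\sqrt\delta$, and hence

$$
\|\widehat X^{\mathrm f}_n-\widehat X^{\mathrm c}_m\|_r+\|\widehat g_n\|_r\le C\sqrt\delta. \tag{5}
$$

The same holds with tildes in place of hats, which proves the first claim.

Now assume (4), and put $u=\widehat X^{\mathrm f}-\widetilde X^{\mathrm f}$. Lemma 2.3 and (3), with $\varrho=0$, give

$$
\|u_n\|_q\le C\lambda\qquad\text{and}\qquad\|u_n-u_m\|_q\le C\sqrt\delta\lambda .
$$

Let $\gamma^{\mathrm f}$ be the average of $g_x(t_n,\cdot)$ along the segment from $\widetilde X^{\mathrm f}_n$ to $\widehat X^{\mathrm f}_n$. Let $\gamma^{\mathrm c}$ be the average of $g_x(t_m,\cdot)$ along the segment from $\widetilde X^{\mathrm c}_m$ to $\widehat X^{\mathrm c}_m$. Then $|\gamma^{\mathrm c}|\le K$, and (4) and (5) give $\|\gamma^{\mathrm f}-\gamma^{\mathrm c}\|_r\le C\sqrt\delta$. Since $\widehat X^{\mathrm c}_m-\widetilde X^{\mathrm c}_m=u_m-D_m$, we have

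$$
\widehat g_n-\widetilde g_n=\gamma^{\mathrm f}u_n-\gamma^{\mathrm c}(u_m-D_m)=(\gamma^{\mathrm f}-\gamma^{\mathrm c})u_n+\gamma^{\mathrm c}(u_n-u_m+D_m).
$$

Hölder's inequality therefore gives $\|\widehat g_n-\widetilde g_n\|_2\le C(\sqrt\delta\lambda+\|D_m\|_2)$. Finally,

$$
D_{n+1}=D_n+\delta(\widehat a_n-\widetilde a_n)+\sqrt\delta\Big((\widehat b_n-\widetilde b_n)\widetilde Z_n+\widehat b_n(Z_n-\widetilde Z_n)\Big),
$$

and $\|\widehat b_n(Z_n-\widetilde Z_n)\|_2\le C\sqrt\delta\lambda$ by (5). Lemma 2.2 with $p=2$ and $\kappa=\sqrt\delta\lambda$ gives $\|D_N\|_2\le C\sqrt\delta\lambda$. ∎

The frozen coarse path, the mean value step, and the use of Hölder's inequality come from [6, lemma 4.9]. The saving is that lemma 2.2 accepts the delayed term $D_m$ directly, and that the increments and two way difference of the coarse paths need no estimates of their own. The result in [6] also controls a maximum over time inside the expectation, which [4, lemma 3.1] does not require and we do not claim.

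The statement in [4] has $\delta\,\mathbb E|Z-\widetilde Z|^{2+\epsilon}$ as its first term. For a fixed approximation this follows from lemma 3.1 by changing the constant, even without (4), noting that $D=0$ if $\widetilde Z=Z$. That form cannot hold uniformly in the approximation. For $a=0$, $b(t,x)=x$, $X_0=1$, $N=2$, $\widetilde Z=(1-\theta)Z$, and no rounding, we have $Q=\delta(2\theta-\theta^2)Z_0Z_1$. Its mean square is of order $\theta^2$ as $\theta\to0$, which exceeds $\theta^{2+\epsilon}$.

## 4 Conclusions

The three estimates of [4], with their hypotheses made explicit, rest on two elementary facts. Rounding to nearest even is odd and commutes with even shifts of its grid. For small increments with a density of bounded variation, this makes the mean of the leading order error second order in $\varrho$. A centred perturbation of size $\sqrt\delta$ changes an $L^p$ norm only at order $\delta$, and this yields the two and four way bounds.

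Those two bounds assume model 2.1, as they do in [4]. We derived the model from floating point arithmetic only for an increment which is formed exactly and rounded once, with $\varrho=O(\delta)$, $|x|\le K|b(t,x)|$, and a density of bounded variation. We have not addressed the numerical findings of [4] on Kahan summation and running times.
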